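\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathcal{H}^2}
\newcommand{\DD}{\mathfrak{D}}
\newcommand{\re}{\mathfrak{Re}\,}
\newcommand{\norm}[1]{\lVert #1\rVert}
\allowdisplaybreaks

\begin{document}

\title{The distance between locally stationary state space\\ and CARMA models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sufficiently smooth, instantaneously controllable time-varying L\'evy-driven state space process is a time-varying CARMA process. We determine by how much this equivalence fails for the locally stationary sequences of Bitter, Stelzer and Str\"oh. Let $Y_N$ be a smooth, stable state space sequence whose limiting kernel is non-zero at each time. We approximate it in mean square on a compact interval by causal time-varying CARMA sequences of any order, with continuous coefficients and the same noise. The optimal constant in front of the rate $1/N$ is given by an interpolation problem at the critical points of the limiting transfer function in the right half-plane. It is positive in an analytic example in which every single $Y_N$ is a time-varying CARMA(2,1) process. For stable models whose order and coefficients depend on $N$, but whose autoregressive polynomial varies slowly, the same constant is the sharp lower bound for the sum of the errors in the process and in its frozen kernel. Finally, we compare $Y_N$ with smooth CARMA sequences in the Wasserstein distance. If the noise has jumps and the limiting kernel is invertible and non-zero at lag zero, a positive constant remains positive. For Brownian noise it becomes zero.
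\end{abstract}

\section{Introduction}\label{sec1}

In the theory of Dahlhaus \cite{D1996}, a locally stationary model is a sequence of processes in which the same coefficient curves are traversed more and more slowly. Bitter, Stelzer and Str\"oh \cite{BSS} carried this idea over to continuous time (see also \cite{SS2021}). Their main examples are time-varying L\'evy-driven state space processes and the subclass of time-varying CARMA (tvCARMA) processes.

For constant coefficients the two classes agree \cite{SS2012}, and \cite[Section 4.2]{BSS} asks whether they still do when the coefficients vary. That paper gives a counterexample with discontinuous coefficients. It also deduces from a theorem of Silverman \cite{S1966} that the answer is positive for sufficiently smooth, instantaneously controllable models \cite[Corollary 4.9]{BSS}. Both results concern a single process. Silverman's transformation involves derivatives of the coefficients, so it changes when time is rescaled, and it does not tell us whether the two classes of locally stationary \emph{sequences} agree.

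We show that they do not, and we compute the asymptotic distance. Let $Y_N$ be a smooth, stable state space sequence with limiting transfer function $H(t,z)$, where $H(t,\cdot)\not\equiv0$. Its transfer function is $H+K/N+o(1/N)$. For a smooth tvCARMA sequence with autoregressive polynomial $P$ one finds
\[
K=-\frac{\partial_tP}{P}\,\partial_zH .
\]
A higher order gives much freedom in the choice of $P$, but $K$ always vanishes at the critical points of $H(t,\cdot)$ in the right half-plane. Our main theorem says that, for a common driving noise and to first order in $1/N$, this is the only obstruction to approximation. It also says that the obstruction cannot be avoided by causal tvCARMA sequences with merely continuous coefficients. For example, take the formal equation
\begin{equation}\label{eq:example}
(D+1)^2Y(s)=D^2L(s)+b(\tfrac sN)\,DL(s),\qquad b(t)=\tfrac18(2+\sin t),
\end{equation}
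where $L$ is a centred L\'evy process of unit variance, and put $Y_N(t)=Y(Nt)$. Every $Y_N$ is a tvCARMA(2,1) process. Nevertheless, on every compact interval $I$ of positive length,
\[
\inf_{(Z_N)}\ \liminf_{N\to\infty}N^2\int_IE\big[(Y_N(t)-Z_N(t))^2\big]dt=\int_I\frac{(1-2b(t))\,\dot b(t)^2}{8(1-b(t))^6}\,dt>0,
\]
where the infimum is over the causal tvCARMA sequences of all orders driven by $L$.

We also allow the order and the coefficient curves to depend on $N$. Then the process may be matched exactly, but only at the price of an error in the frozen kernel, which is the kernel obtained by holding the coefficients fixed. For stable models with a slowly varying autoregressive polynomial we find the exact trade-off between the two errors. The lower bound needs no bound on the order and no differentiability of the approximating coefficients. Its proof is the main technical part of the paper.

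Expansions around the frozen transfer function go back to Zadeh \cite{Z1950}. For linear parameter-varying systems it is well known that a change of representation introduces derivatives or shifts of the parameter \cite{TWHV2011}. Alkhoury, Petreczky and Merc\`ere \cite{APM2017} bound from above the difference between two discrete-time systems with the same frozen transfer functions. Ding and Zhou \cite{DZ2023} give upper bounds for the approximation of locally stationary time series by autoregressions of growing order. We know of no earlier lower bound for the present problem that holds for all orders. The use of right half-plane zeros as interpolation constraints is borrowed from feedback theory \cite{ZF1983}, where the relevant points are the zeros of the transfer function itself. Our last section uses the classical principle that the phase of a linear filter is identifiable for non-Gaussian noise, but not for Gaussian noise \cite{R2000}.

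Section \ref{sec2} introduces the models. In Section \ref{sec3} we compute the first-order correction and define the constant $\DD$ that measures the distance. Section \ref{sec4} treats the example (\ref{eq:example}) and then states and proves the main theorem. In Section \ref{sec5} we restrict attention to smooth tvCARMA sequences, but let them have any centred square integrable L\'evy noise, coupled in any way with the target.

\section{Preliminaries}\label{sec2}

We write $\C_+=\{z\in\C:\re z>0\}$, $A'$ for the transpose of $A$ and $\mathbf 1_p$ for the identity matrix. A dot denotes the derivative in $t$, and a subscript $z$ the derivative in $z$. The letter $c$ stands for constants that may change from line to line. All L\'evy processes are two-sided, with $E[L(1)]=0$ and $E[L(1)^2]=1$.

Kernels are functions $f(t,v)$ that vanish for $v<0$, and $\widehat f(t,z)=\int_0^\infty e^{-zv}f(t,v)dv$. This transform maps $L^2(0,\infty)$ isometrically onto the Hardy space $\HH$ of $\C_+$, which has the norm $\norm F^2=\frac1{2\pi}\int_\R|F(i\mu)|^2d\mu$ (see \cite{H1962}). We fix an interval $I=[t_1,t_2]$ with $t_1<t_2$. For a kernel $f$ and a process $Y$ we set
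\[
\norm f_I^2=\int_I\int_0^\infty|f(t,v)|^2dv\,dt\qquad\text{and}\qquad\norm Y_I^2=\int_IE[Y(t)^2]\,dt.
\]
If $Y(t)=\int_\R f(t,Nt-u)L(du)$, then $\norm Y_I=\norm f_I$.

\subsection{Sequences of state space processes}

Let $A:\R\to\R^{p\times p}$ and $B,C:\R\to\R^p$ be continuous, and let $\Phi_{N,t}$ solve
\[
\tfrac d{dv}\Phi_{N,t}(v)=\Phi_{N,t}(v)A(t-\tfrac vN),\qquad\Phi_{N,t}(0)=\mathbf 1_p .
\]
In the notation of \cite{BSS}, $\Phi_{N,t}(v)=\Psi^0_{N,t}(0,-v)$. The state space sequence of \cite[Definition 4.10]{BSS} is
\begin{equation}\label{eq:sequence}
Y_N(t)=\int_{-\infty}^{Nt}g_N(t,Nt-u)L(du),\qquad g_N(t,v)=B(t)'\Phi_{N,t}(v)C(t-\tfrac vN).
\end{equation}
We only require the kernels to be square integrable in $v$ for large $N$. The limiting, or frozen, kernel and its transfer function are
\[
g(t,v)=B(t)'e^{A(t)v}C(t),\qquad H(t,z)=\widehat g(t,z)=B(t)'R(t,z)C(t),
\]
where $R(t,z)=(z\mathbf 1_p-A(t))^{-1}$. The following definition makes ``smooth and stable'' precise.

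\begin{Definition}
The sequence (\ref{eq:sequence}) is called regular if $A$, $B$ and $C$ are bounded and have bounded, uniformly continuous derivatives, and the real parts of the eigenvalues of $A(t)$ are bounded above by a negative constant.
\end{Definition}

We shall use a standard fact about slowly varying systems (cf.\ \cite{C1978}).

\begin{Lemma}\label{lem:stable}
Let $A$ be bounded and uniformly continuous, and let the real parts of its eigenvalues be bounded above by a negative constant. Then $\Phi_{N,t}(v)\to e^{A(t)v}$, uniformly in $t$ and locally uniformly in $v$. Moreover, there are $c,\lambda>0$ such that
\[
\norm{e^{A(t)v}}+\norm{\Phi_{N,t}(v)}\le ce^{-\lambda v}\qquad\text{for all }t\in\R,\ v\ge0\text{ and all large }N.
\]
\end{Lemma}

\begin{proof}
The convergence follows from Gronwall's inequality. The matrices $A(t)$ lie in a compact set of stable matrices, which gives the bound for $e^{A(t)v}$. Hence there is $V>0$ with $\sup_t\norm{\Phi_{N,t}(V)}\le1/2$ for large $N$. Now iterate the identity $\Phi_{N,t}(v+w)=\Phi_{N,t}(v)\Phi_{N,t-v/N}(w)$.
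\end{proof}

\subsection{Sequences and arrays of CARMA processes}

Consider polynomials
\[
P(t,z)=z^p+a_1(t)z^{p-1}+\dots+a_p(t),\qquad Q(t,z)=b_0(t)+\dots+b_{p-1}(t)z^{p-1}
\]
with continuous real coefficients. Let $\mathcal A(t)$ be the companion matrix with ones on the superdiagonal and last row $(-a_p(t),\dots,-a_1(t))$. Put $\mathcal B(t)=(b_0(t),\dots,b_{p-1}(t))'$ and $\mathcal C=(0,\dots,0,1)'$. For $\mathbf z=(1,z,\dots,z^{p-1})'$ we have
\begin{equation}\label{eq:companion}
(z\mathbf 1_p-\mathcal A(t))\mathbf z=P(t,z)\,\mathcal C\qquad\text{and}\qquad\mathcal B(t)'\mathbf z=Q(t,z).
\end{equation}
A \emph{tvCARMA sequence} is a sequence (\ref{eq:sequence}) with coefficients $(\mathcal A,\mathcal B,\mathcal C)$. Its limiting transfer function is $Q/P$. We call it \emph{causal} if, for every $t$, the zeros of $P(t,\cdot)$ have negative real parts. The next definition lets the model change with $N$.

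\begin{Definition}\label{def:array}
A tvCARMA array $(Z_N)$ is given by orders $p_N$ and polynomials $P_N,Q_N$ as above. The process $Z_N$ is the $N$-th process in (\ref{eq:sequence}) for the associated coefficients $(\mathcal A_N,\mathcal B_N,\mathcal C)$. We denote its kernel by $\kappa_N$ and its frozen kernel by $h_N$, so that $\widehat h_N=Q_N/P_N$. The array is called slowly varying if
\begin{enumerate}[label=(S\arabic*)]
\item for each large $N$ and each $t$, the zeros of $P_N(t,\cdot)$ have negative real parts, and the matrix $\Phi_{N,t}(v)$ belonging to $\mathcal A_N$ decays exponentially as $v\to\infty$, and
\item for each compact set $S\subset\C_+$,
\[
\sup_{z\in S}\ \sup_{|s-t|\le1/N}\Big|\frac{P_N(s,z)}{P_N(t,z)}-1\Big|\longrightarrow0\qquad\text{as }N\to\infty.
\]
\end{enumerate}
\end{Definition}

\begin{Remark}
No uniformity in $N$ is required in (S1), and nothing beyond continuity is required of $Q_N$. Condition (S2) asks that the relative change of $P_N$ over one unit of unscaled time be small. Given (S1), it holds if the order is fixed and the coefficients of $P_N$ are uniformly equicontinuous. It also holds if $p_N=o(N)$ and the zeros of $P_N(t,\cdot)$ are Lipschitz functions of $t$ with a common constant.
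\end{Remark}

\section{The first-order correction}\label{sec3}

\begin{Proposition}\label{prop:expansion}
For a regular sequence, $N(g_N(t,\cdot)-g(t,\cdot))$ converges in $L^2(0,\infty)$, uniformly in $t$, to a limit $k(t,\cdot)$ that depends continuously on $t$. Its transform is
\begin{equation}\label{eq:K}
K:=\widehat k=-B'R\,\partial_t(RC).
\end{equation}
For a regular tvCARMA sequence this reduces to
\begin{equation}\label{eq:Kcarma}
K=-(\dot P/P)\,H_z .
\end{equation}
\end{Proposition}

\begin{proof}
By variation of constants,
\[
\Phi_{N,t}(v)-e^{A(t)v}=\int_0^v\Phi_{N,t}(w)\big(A(t-\tfrac wN)-A(t)\big)e^{A(t)(v-w)}dw.
\]
Lemma \ref{lem:stable} therefore gives $N|g_N-g|\le c(1+v)^2e^{-\lambda v}$. It also shows that, for each $v$ and uniformly in $t$, $N(g_N-g)$ tends to
\[
k(t,v)=-B(t)'\Big(\int_0^vw\,e^{A(t)w}\dot A(t)e^{A(t)(v-w)}dw\ C(t)+v\,e^{A(t)v}\dot C(t)\Big).
\]
The convergence and continuity in $L^2$ follow by dominated convergence. The transform of $k$ is $-B'R^2(\dot ARC+\dot C)$, which is (\ref{eq:K}). In the CARMA case, (\ref{eq:companion}) gives $R\,\mathcal C=\mathbf z/P$, so that $\partial_t(R\,\mathcal C)=-(\dot P/P)R\,\mathcal C$. Since $H_z=-\mathcal B'R^2\mathcal C$, we obtain (\ref{eq:Kcarma}).
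\end{proof}

Formula (\ref{eq:Kcarma}) suggests measuring how far $K$ is from being a multiple of $H_z$.

\begin{Definition}\label{def:D}
Let $(Y_N)$ be regular with $g(t,\cdot)\not\equiv0$ for all $t\in I$. For $t\in I$, let $\mathcal M_t$ be the closed subspace of all $F\in\HH$ for which $F/H_z(t,\cdot)$ has no pole in $\C_+$. We define
\[
\delta(t)=\operatorname{dist}\big(K(t,\cdot),\mathcal M_t\big)\qquad\text{and}\qquad\DD=\Big(\int_I\delta(t)^2dt\Big)^{1/2}.
\]
\end{Definition}

The rational function $H_z(t,\cdot)$ is a finite Blaschke product times a bounded outer function. By Beurling's theorem \cite{H1962}, $\mathcal M_t$ is the closure of $H_z(t,\cdot)\HH$. Hence
\begin{equation}\label{eq:inf}
\delta(t)=\inf_{\phi\in\HH}\norm{K(t,\cdot)+\phi H_z(t,\cdot)}.
\end{equation}
In particular, $\delta$ is upper semicontinuous and bounded, so $\DD$ is well defined.

The number $\delta(t)$ is easy to compute. Suppose that the zeros $z_1,\dots,z_n$ of $H_z(t,\cdot)$ in $\C_+$ are simple. Then $\mathcal M_t^\perp$ is spanned by the reproducing kernels $1/(z+\overline{z_j})$, and projection onto them gives
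\begin{equation}\label{eq:pick}
\delta(t)^2=\sum_{j,l=1}^n\overline{K(t,z_j)}\,(G^{-1})_{jl}\,K(t,z_l),\qquad G_{jl}=\frac1{z_j+\overline{z_l}}.
\end{equation}

\section{Approximation in mean square}\label{sec4}

All processes in this section are driven by the same L\'evy process $L$.

\subsection{A two-dimensional example}

The following model is the state space form of (\ref{eq:example}), as one sees by eliminating the second state variable.

\begin{Proposition}\label{prop:example}
Let $b(t)=(2+\sin t)/8$ and
\[
A=\begin{pmatrix}-2&1\\-1&0\end{pmatrix},\qquad B=\begin{pmatrix}1\\0\end{pmatrix},\qquad C(t)=\begin{pmatrix}1\\b(t)\end{pmatrix}.
\]
Then $(Y_N)$ is regular, and $s\mapsto Y_N(s/N)$ is a tvCARMA(2,1) process for every $N\in\N$. Moreover,
\[
\DD^2=\int_I\frac{(1-2b(t))\,\dot b(t)^2}{8(1-b(t))^6}\,dt>0 .
\]
\end{Proposition}

\begin{proof}
The only eigenvalue of $A$ is $-1$, so the sequence is regular. The controllability matrix of the $N$-th model has the columns $C$ and $-AC+\dot C/N$. Its determinant is
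\[
(1-b)^2+\dot b/N\ge\tfrac{25}{64}-\tfrac18>0 .
\]
Thus \cite[Corollary 4.9]{BSS} applies. Next, $g_N(t,v)=(1-v+b(t-v/N)v)e^{-v}$, whence
\[
H=\frac{z+b}{(z+1)^2},\qquad H_z=\frac{1-2b-z}{(z+1)^3},\qquad K=-\frac{2\dot b}{(z+1)^3}.
\]
The only zero of $H_z$ is $z_1=1-2b>0$, and (\ref{eq:pick}) gives $\delta(t)^2=2z_1K(t,z_1)^2$.
\end{proof}

\subsection{The exact distance}

\begin{Theorem}\label{thm:main}
Let $(Y_N)$ be a regular state space sequence with $g(t,\cdot)\not\equiv0$ for all $t\in I$.
\begin{enumerate}[label=(\alph*)]
\item Every slowly varying tvCARMA array satisfies
\[
\liminf_{N\to\infty}N\big(\norm{Y_N-Z_N}_I+\norm{g-h_N}_I\big)\ge\DD .
\]
\item For every $\beta\in[0,1]$ there is a slowly varying tvCARMA array with
\[
N\norm{Y_N-Z_N}_I\to(1-\beta)\DD\qquad\text{and}\qquad N\norm{g-h_N}_I\to\beta\DD .
\]
\item We have
\[
\inf_{(Z_N)}\ \liminf_{N\to\infty}N\norm{Y_N-Z_N}_I=\DD,
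\]
where the infimum is over the causal tvCARMA sequences of all orders. The infimum over the regular tvCARMA sequences is the same.
\end{enumerate}
\end{Theorem}

\begin{Remark}
For regular tvCARMA sequences the lower bound follows from (\ref{eq:Kcarma}). In general there is no such expansion. If $\log P_N$ changes by $N^{-1/2}$ per unit of unscaled time, then quadratic terms contribute at the order $1/N$, and there is no apparent reason for them to vanish at the critical points. We exclude this in two steps. A good fit forces the increments of $\log P_N(\cdot,z)$ to be $O(1/N)$ in mean square for most $z$. Subharmonicity then gives a weaker, but sufficient, bound for the remaining $z$.
\end{Remark}

The assumptions of Theorem \ref{thm:main} are in force for the rest of the paper.

\begin{Lemma}\label{lem:identity}
Consider a slowly varying array and a compact set $S\subset\C_+$. For large $N$, all $t\in\R$ and all $z\in S$,
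\[
\widehat h_N(t,z)=\int_0^\infty e^{-zv}\,\frac{P_N(t-v/N,z)}{P_N(t,z)}\,\kappa_N(t,v)\,dv .
\]
\end{Lemma}

\begin{proof}
The integral converges absolutely by (S1) and (S2). By (\ref{eq:companion}),
\[
\tfrac d{dv}\big[e^{-zv}\mathcal B_N(t)'\Phi_{N,t}(v)\mathbf z\big]=-e^{-zv}P_N(t-\tfrac vN,z)\,\kappa_N(t,v).
\]
The bracket equals $Q_N(t,z)$ at $v=0$ and tends to zero as $v\to\infty$.
\end{proof}

\begin{Lemma}\label{lem:multiplier}
Let $F\not\equiv0$ be a rational function that vanishes at infinity and has no pole in $\C_+$. Then
\[
m(z):=\inf_{\omega\in\R\setminus\{0\}}\Big|\Big(1+\frac1{i\omega}\Big)\big(F(z)-F(z+i\omega)\big)\Big|
\]
is positive for all $z\in\C_+$ outside a set of area zero.
\end{Lemma}

\begin{proof}
We discard the finitely many $z$ for which $F(z)$ is zero or a critical value of $F$. For the other $z$, the modulus in the definition of $m(z)$ has the positive limits $|F_z(z)|$ as $\omega\to0$ and $|F(z)|$ as $|\omega|\to\infty$. So $m(z)=0$ requires $F(z+i\omega)=F(z)$ for some real $\omega\ne0$.

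Locally, the solutions $w\ne z$ of $F(w)=F(z)$ are given by finitely many holomorphic functions $w_j(z)$. Suppose that one of the harmonic functions $\re(w_j(z)-z)$ vanishes on a set of positive area. Then it vanishes identically, and $w_j(z)-z$ is a non-zero constant. This makes $F$ periodic, which is impossible.
\end{proof}

\begin{Proposition}\label{prop:rigid}
Consider a slowly varying array. Suppose that, along a subsequence,
\begin{equation}\label{eq:apriori}
\norm{\kappa_N-g}_I+\norm{h_N-g}_I=O(1/N),
\end{equation}
and that $d_N:=N(\kappa_N-h_N)$ converges weakly to $d$ in $L^2(I\times(0,\infty))$. Then $\widehat d(t,\cdot)\in\mathcal M_t$ for almost every $t\in I$.
\end{Proposition}

\begin{proof}
Fix an interior point $t_0$ of $I$ and a circle $\Gamma\subset\C_+$ on which $H_z(t_0,\cdot)$ has no zero. We show that $\widehat d(t,\cdot)/H_z(t,\cdot)$ has no pole inside $\Gamma$ for almost every $t$ near $t_0$. This suffices by a countable covering argument, because every compact subset of $\C_+$ lies inside such a circle.

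Choose $\varrho>0$ such that the closed disc $S$, concentric with $\Gamma$ and with a radius larger by $\varrho$, lies in $\C_+$. Let $m$ be the function of Lemma \ref{lem:multiplier} for $F=H(t_0,\cdot)$. Choose $m_0>0$ such that
\[
S_0=\{z\in S:m(z)<m_0\}
\]
has area at most $\pi\varrho^2/4$. By regularity there are $c_0,\lambda>0$ with $|g|+|\dot g|\le c_0e^{-\lambda v}$. Put $c_1=c_0\int_0^\infty(2+v)e^{-\lambda v}dv$. Choose $0<\varepsilon\le m_0/(2c_1)$ such that $J=[t_0-\varepsilon,t_0+\varepsilon]\subset I$ and $H_z\ne0$ on $J\times\Gamma$. Finally, let $\chi:\R\to[0,1]$ be smooth, supported in $J$ and equal to one on an open interval $J_0\ni t_0$.

Below, $N$ is large, $\norm\cdot_2$ is the norm of $L^2(\R,dt)$, and constants do not depend on $N$, $t$, $v$ or $z\in S$.

\medskip\noindent\emph{Step 1: linearization.}
Let $\ell_N(t,z)$ be the sum of the principal logarithms $\log(z-\zeta)$ over the zeros $\zeta$ of $P_N(t,\cdot)$. This logarithm of $P_N$ is continuous on $\R\times\C_+$ and holomorphic in $z$. Put
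\[
\theta_v(t,z)=\ell_N(t,z)-\ell_N(t-\tfrac vN,z).
\]
By (S2) and continuity in $v$, there are $\eta_N\to0$ with $|\theta_v|\le\eta_N$ for $v\le1$. Hence $|\theta_v|\le\eta_N(1+v)$ for all $v\ge0$. Lemma \ref{lem:identity} gives
\begin{equation}\label{eq:split}
\widehat\kappa_N-\widehat h_N=\int_0^\infty e^{-zv}(1-e^{-\theta_v})\kappa_N\,dv=\Lambda+E_1+E_2,
\end{equation}
where
\begin{gather*}
\Lambda=\int_0^\infty e^{-zv}\theta_v\,g\,dv,\qquad E_1=\int_0^\infty e^{-zv}(1-e^{-\theta_v})(\kappa_N-g)\,dv,\\
E_2=\int_0^\infty e^{-zv}(1-e^{-\theta_v}-\theta_v)\,g\,dv .
\end{gather*}
For large $N$ the function $|e^{-zv}|e^{|\theta_v|}$ decays exponentially in $v$, uniformly in $N$, $t$ and $z\in S$. Therefore
\begin{equation}\label{eq:errors}
|E_1|\le c\,\eta_N\norm{\kappa_N(t,\cdot)-g(t,\cdot)}_{L^2}\qquad\text{and}\qquad|E_2|\le c\int_0^\infty e^{-\lambda v}|\theta_v|^2dv .
\end{equation}

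We express all increments $\theta_v$ through the single function
\[
f(t,z)=\int_0^\infty e^{-v}\theta_v(t,z)\,dv .
\]
It satisfies $|f|\le2\eta_N$ and is holomorphic in the interior of $S$. We have
\[
\ell_N(t,z)-f(t,z)=N\int_{-\infty}^te^{-N(t-s)}\ell_N(s,z)\,ds,
\]
so that $\partial_t(\ell_N-f)=Nf$. It follows that $\theta_v=T_vf$, where
\[
T_vu(t)=u(t)-u(t-\tfrac vN)+\int_0^vu(t-\tfrac wN)\,dw .
\]
The operator $T_v$ has norm at most $2+v$ on $L^2(\R)$. Since $f$ is bounded and $\norm{\chi-\chi(\cdot-w/N)}_2\le cw/N$, we obtain
\begin{equation}\label{eq:commutator}
\norm{\chi\theta_v-T_v(\chi f)}_2\le\frac{c(1+v)^2}N,\qquad\norm{\chi\theta_v}_2\le(2+v)\norm{\chi f}_2+\frac{c(1+v)^2}N .
\end{equation}

\medskip\noindent\emph{Step 2: a bound outside $S_0$.}
The operator $\int_0^\infty e^{-zv}g(t_0,v)T_v\,dv$ is a Fourier multiplier. Its value at the frequency $N\omega$ is
\[
\Big(1+\frac1{i\omega}\Big)\big(H(t_0,z)-H(t_0,z+i\omega)\big).
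\]
For $t\in J$ we have $|g(t,v)-g(t_0,v)|\le c_0\varepsilon e^{-\lambda v}$. So Plancherel's theorem and (\ref{eq:commutator}) give
\[
m(z)\norm{\chi f}_2\le\Big\|\int_0^\infty e^{-zv}g(t_0,v)\,\chi\theta_v\,dv\Big\|_2+\frac cN\le\norm{\chi\Lambda}_2+c_1\varepsilon\norm{\chi f}_2+\frac cN .
\]
By (\ref{eq:apriori}) and (\ref{eq:errors}), both $\norm{\chi(\widehat\kappa_N-\widehat h_N)}_2$ and $\norm{\chi E_1}_2$ are at most $c/N$. Using $|\theta_v|^2\le\eta_N(1+v)|\theta_v|$ and (\ref{eq:commutator}), we also get $\norm{\chi E_2}_2\le c\eta_N\norm{\chi f}_2+c/N$. With (\ref{eq:split}) this yields
\[
\big(m(z)-\tfrac12m_0-c\eta_N\big)\norm{\chi f(\cdot,z)}_2\le c/N .
\]
Hence $\norm{\chi f(\cdot,z)}_2\le c/N$ for all $z\in S\setminus S_0$.

\medskip\noindent\emph{Step 3: a bound on all of $\Gamma$.}
The map $z\mapsto\chi f(\cdot,z)\in L^2(\R)$ is holomorphic in the interior of $S$. So $\log\norm{\chi f(\cdot,z)}_2$ is subharmonic or identically $-\infty$. It is non-positive for large $N$, because $|f|\le2\eta_N$. For $z\in\Gamma$, the disc of radius $\varrho$ about $z$ lies in $S$, and at least three quarters of its area lie outside $S_0$. The sub-mean value inequality and Step 2 give
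\[
\sup_{z\in\Gamma}\norm{\chi f(\cdot,z)}_2\le cN^{-3/4}.
\]
By (\ref{eq:apriori}), (\ref{eq:errors}) and (\ref{eq:commutator}), it follows that
\begin{equation}\label{eq:negligible}
\sup_{z\in\Gamma}\ N\int_{J_0}\big(|E_1|+|E_2|\big)\,dt\le c\big(\eta_N+N^{-1/2}\big)\longrightarrow0 .
\end{equation}

\medskip\noindent\emph{Step 4: contour integrals.}
Fix $\varphi\in C_c^1(J_0)$ and an integer $j\ge0$. For $z\in\Gamma$ put $\psi(t,z)=\varphi(t)z^j/H_z(t,z)$, extended by zero for $t\notin J_0$. Shifting $\psi g$ in $t$ by $w/N$ changes it by at most $cwe^{-\lambda v}/N$ in $L^1(\R,dt)$. We move the shifts in $\theta_v=T_vf$ onto $\psi g$ and find
\[
\Big|\int_\R\psi g\,\theta_v\,dt-v\int_\R\psi g f\,dt\Big|\le\frac{c\,\eta_N(1+v)^2e^{-\lambda v}}N .
\]
Multiply by $Ne^{-zv}$ and integrate over $v$. Since $\int_0^\infty ve^{-zv}g\,dv=-H_z$, we conclude from (\ref{eq:split}) and (\ref{eq:negligible}) that
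\[
\int_{J_0}\psi\,\widehat d_N\,dt=-N\int_{J_0}\varphi(t)z^jf(t,z)\,dt+o(1),
\]
uniformly on $\Gamma$. The first term on the right is holomorphic in the interior of $S$, so its integral over $\Gamma$ is zero. By weak convergence,
\[
\int_{J_0}\varphi(t)\oint_\Gamma z^j\,\frac{\widehat d(t,z)}{H_z(t,z)}\,dz\,dt=0 .
\]
Thus, for almost every $t\in J_0$, the contour integral vanishes for all $j\ge0$. The meromorphic function $\widehat d(t,\cdot)/H_z(t,\cdot)$ then has no pole inside $\Gamma$.
\end{proof}

For the upper bound we give $P$ and $Q$ a common time-varying factor. This leaves the limiting kernel unchanged, but alters the first-order correction.

\begin{Lemma}\label{lem:construction}
For every $\varepsilon>0$ there is a regular tvCARMA sequence with $Q/P=H$ and the following properties. The kernel $\Delta$ defined by
\begin{equation}\label{eq:Delta}
\widehat\Delta=K+(\dot P/P)H_z
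\end{equation}
satisfies $\DD\le\norm\Delta_I<\DD+\varepsilon$, and $P\widehat\Delta$ is a polynomial in $z$ of lower degree than $P$, with bounded continuous real coefficients.
\end{Lemma}

\begin{proof}
Let $P_0(t,z)=\det(z\mathbf 1_p-A(t))$ and $K_0=K+3(\dot P_0/P_0)H_z$. As $\dot P_0/P_0\in\HH$, formula (\ref{eq:inf}) holds with $K_0$ in place of $K$. It suffices to take the infimum over transforms of real functions, since $K_0$ and $H_z$ are of this kind. Among these, the polynomials $\phi_1,\phi_2,\dots$ in $1/(z+1)$ with rational coefficients and no constant term are dense, by completeness of the Laguerre functions. Hence
\[
\min_{j\le n}\norm{K_0(t,\cdot)+\phi_jH_z(t,\cdot)}\downarrow\delta(t)\qquad\text{as }n\to\infty,
\]
and by dominated convergence this also holds in $L^2(I)$. For large $n$ we select a minimizing $\phi_j$ measurably in $t$, and approximate its coefficients in $L^2(I)$ by continuous functions. This gives
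\[
\phi(t,z)=\sum_{l=1}^r\frac{\gamma_l(t)}{(z+1)^l}\qquad\text{with}\qquad\int_I\norm{K_0+\phi H_z}^2dt<(\DD+\varepsilon)^2,
\]
where the $\gamma_l$ are real, continuous and compactly supported.

The function $F(t,z)=\int_{-\infty}^t\phi(s,z)ds$ is bounded for $t\in\R$ and $\re z\ge0$. For an integer $M>\sup|F|$ we set
\[
P=P_0^3\,\Big[(z+1)^r\Big(1+\frac FM\Big)\Big]^M\qquad\text{and}\qquad Q=PH .
\]
The bracket is a monic real polynomial without zeros in $\re z\ge0$. It is constant in $t$ on either side of a compact interval, so its zeros stay away from the imaginary axis. Thus $P$ and $Q$ define a regular tvCARMA sequence. Furthermore,
\[
\widehat\Delta=K_0+\frac{\phi}{1+F/M}\,H_z,
\]
so that $\norm\Delta_I<\DD+\varepsilon$ for large $M$. The bound $\norm\Delta_I\ge\DD$ follows from (\ref{eq:inf}). The last claim holds because $P_0^3K$ and $P_0^2H_z$ are polynomials, $P_0^2$ divides $\dot P$, and $\widehat\Delta$ vanishes at infinity.
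\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) We may assume that the lower limit is finite, and pass to a subsequence along which it is a limit. Since $\norm{Y_N-Z_N}_I=\norm{g_N-\kappa_N}_I$, Proposition \ref{prop:expansion} gives (\ref{eq:apriori}). Along a further subsequence, $d_N$ has a weak limit $d$. Then
\[
N(g_N-\kappa_N)-N(g-h_N)=N(g_N-g)-d_N
\]
converges weakly to $k-d$. So the lower limit is at least $\norm{k-d}_I$, and this is at least $\DD$ by Proposition \ref{prop:rigid}.

(b) Take $P$, $Q$ and $\Delta$ from Lemma \ref{lem:construction}, and put $P_N=P$ and $Q_N=Q+\beta P\widehat\Delta/N$. Then $h_N=g+\beta\Delta/N$. For $\beta=0$, Proposition \ref{prop:expansion} gives $N(g_N-\kappa_N)\to\Delta$ in the norm $\norm\cdot_I$. For general $\beta$, the kernel $\kappa_N$ changes by $\beta/N$ times the kernel of the tvCARMA sequence with polynomials $P$ and $P\widehat\Delta$. That kernel tends to $\Delta$ by Lemma \ref{lem:stable}. Therefore
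\[
N\norm{Y_N-Z_N}_I\to(1-\beta)\norm\Delta_I\qquad\text{and}\qquad N\norm{g-h_N}_I=\beta\norm\Delta_I .
\]
Carry out this construction for $\varepsilon=1/j$, $j\in\N$. For each $j$, the function $\dot P/P$ is bounded on $\R\times\C_+$. So there are $N_1<N_2<\dots$ such that, for $N\ge N_j$, the $j$-th array has three properties: (S1) holds, the supremum in (S2) taken over all $z\in\C_+$ is at most $1/j$, and both scaled errors are within $1/j$ of their limits. Using the $j$-th array for $N_j\le N<N_{j+1}$ proves (b).

(c) The sequences of Lemma \ref{lem:construction} show that both infima are at most $\DD$. Conversely, let $(Z_N)$ be a causal tvCARMA sequence for which the lower limit is finite. Modify its coefficient functions by continuing them as constants outside $[t_1-1,t_2]$, and call the new kernels $\widetilde\kappa_N$. By uniform continuity and Lemma \ref{lem:stable}, the new sequence is a slowly varying array. For $t\in I$ and $v\le N$ we have $\widetilde\kappa_N=\kappa_N$. Lemma \ref{lem:stable} therefore gives
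\[
\norm{g_N-\widetilde\kappa_N}_I\le\norm{g_N-\kappa_N}_I+ce^{-\lambda N}
\]
for some $\lambda>0$. The left side thus tends to zero along a subsequence. Since $g_N$ and $\widetilde\kappa_N$ converge to their frozen kernels, these kernels agree for $t\in I$. Part (a), applied to the new sequence, completes the proof.
\end{proof}

\begin{Corollary}
Let $g$ be the limiting kernel of a regular sequence, with $g(t,\cdot)\not\equiv0$ on $I$. The following statements are equivalent.
\begin{enumerate}[label=(\alph*)]
\item For every regular state space sequence with limiting kernel $g$, the infimum in Theorem \ref{thm:main}(c) is zero.
\item $H_z$ has no zero in $I\times\C_+$.
\end{enumerate}
\end{Corollary}

\begin{proof}
Under (b) we have $\mathcal M_t=\HH$, so $\DD=0$. If (b) fails, Hurwitz's theorem shows that $H_z(t,\cdot)$ has a zero in $\C_+$ for all $t$ in a subinterval of $I$. For these $t$ we have $(z+1)^{-2}\notin\mathcal M_t$. Add to the given model a block with state matrix $-\mathbf 1_2$, input vector $(\cos t,\sin t)'$ and output vector $(\sin t,-\cos t)'$. This adds $e^{-v}\sin(v/N)$ to $g_N$. It leaves $g$ unchanged and adds $(z+1)^{-2}$ to $K$. So $\DD>0$ for at least one of the two models.
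\end{proof}

\begin{Remark}
By the Gauss--Lucas theorem, (b) holds if each $g(t,\cdot)$ is the kernel of a causal CAR process. The obstruction therefore comes from the moving average part of the limiting model.
\end{Remark}

\section{Approximation in distribution}\label{sec5}

We now compare only the laws of the processes. Let $\mathcal W(Y_N,Z_N)$ be the infimum of $\norm{Y-Z}_I$ over all couplings $(Y,Z)$ of the c\`adl\`ag versions of $Y_N$ and $Z_N$ on $I$. This is the quadratic Wasserstein distance associated with the norm of $L^2(I)$.

\begin{Definition}
We set
\[
\DD^*=\inf\ \liminf_{N\to\infty}N\,\mathcal W(Y_N,Z_N).
\]
The infimum is over all centred L\'evy processes $\widetilde L$ of unit variance and all regular tvCARMA sequences $(Z_N)$, of any order, driven by $\widetilde L$.
\end{Definition}

Theorem \ref{thm:main}(c) gives $\DD^*\le\DD$. Unlike $\DD$, the constant $\DD^*$ depends on the law of $L$.

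\begin{Theorem}\label{thm:law}
Let $(Y_N)$ be a regular state space sequence driven by $L$, with $g(t,\cdot)\not\equiv0$ for all $t\in I$.
\begin{enumerate}[label=(\alph*)]
\item If $L$ is a Brownian motion, then $\DD^*=0$.
\item Suppose that the L\'evy measure $\nu$ of $L$ is not zero, and that $B(t)'C(t)\ne0$ and $H(t,z)\ne0$ for all $t\in I$ and $\re z\ge0$. Then $\DD^*>0$ if and only if $\DD>0$.
\end{enumerate}
\end{Theorem}

\begin{proof}[Proof of Theorem \ref{thm:law}(a)]
Let $\zeta_1,\dots,\zeta_n\in\C_+$ be a list that is closed under conjugation, with repetitions allowed. Consider the all-pass filter
\[
U(z)=\prod_{j=1}^n\frac{z-\zeta_j}{z+\overline{\zeta_j}}=1+\widehat\upsilon(z),
\]
where $\upsilon$ is the kernel of a real, stable, time-invariant state space model. Given a Brownian motion $\widetilde L$, put
\[
L(du)=\widetilde L(du)+\Big(\int_{-\infty}^u\upsilon(u-s)\widetilde L(ds)\Big)du .
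\]
Since $|U(i\mu)|=1$, this is again a Brownian motion, and we may use it to drive $Y_N$. Connecting the two models in series represents $(Y_N)$ as a state space sequence driven by $\widetilde L$. It is regular, as its state matrix is block triangular. Its kernels have the transforms $\widehat g_NU$, so $H$ and $K$ are replaced by $HU$ and $KU$. Theorem \ref{thm:main}(c) and (\ref{eq:inf}) give
\begin{equation}\label{eq:deltaU}
(\DD^*)^2\le\int_I\delta_U(t)^2dt,\qquad\delta_U(t)=\inf_{\phi\in\HH}\big\|K+\phi\,(H_z+HU_z/U)\big\|,
\end{equation}
where the norm is computed on the imaginary axis.

For $\zeta_j=a+i\mu_j$ we have
\[
-\frac{U_z}U(i\mu)=\sum_{j=1}^n\frac{2a}{a^2+(\mu-\mu_j)^2}.
\]
The Poisson integrals of $e^{-\mu^2}$ converge uniformly to $e^{-\mu^2}$ as $a\downarrow0$. Each of them is a uniform limit of finite sums of the terms above, with symmetric nodes and symmetric positive rational weights. Clearing denominators, we obtain filters $U_l$ and integers $M_l\to\infty$ such that
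\[
-\frac1{M_l}\,\frac{(U_l)_z}{U_l}(i\mu)\longrightarrow e^{-\mu^2}\qquad\text{uniformly in }\mu\in\R .
\]
Inserting $\phi/M_l$ in (\ref{eq:deltaU}) shows that
\[
\limsup_{l\to\infty}\delta_{U_l}(t)\le\inf_{\phi\in\HH}\norm{K-\phi He^{-\mu^2}} .
\]
This infimum is zero. Indeed, let $\psi\in L^2(\R)$ be orthogonal to all functions $\phi He^{-\mu^2}$. Then the inverse Fourier transform of $\psi\overline He^{-\mu^2}$ vanishes on a half-line. It is also entire, so $\psi=0$. Since $\delta_{U_l}(t)\le\norm{K(t,\cdot)}$, dominated convergence in (\ref{eq:deltaU}) gives $\DD^*=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:law}(b)]
As $\DD^*\le\DD$, we may assume that $\DD>0$. Let $(Z_N)$ be a regular tvCARMA sequence driven by $\widetilde L$, with kernels $\kappa_N$, limiting kernel $h$ and autoregressive polynomial $P$. Suppose that $\alpha=\liminf_NN\mathcal W(Y_N,Z_N)$ is finite. We pass to a subsequence and choose couplings with $N\norm{Y_N-Z_N}_I\to\alpha$. We have to bound $\alpha$ from below by a positive number that depends only on $(Y_N)$ and $I$.

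\medskip\noindent\emph{Step 1: the limiting kernels agree up to sign.}
Consider the stationary c\`adl\`ag processes
\[
Y^t(s)=\int_{-\infty}^sg(t,s-u)L(du),\qquad Z^t(s)=\int_{-\infty}^sh(t,s-u)\widetilde L(du).
\]
For fixed $s_1,\dots,s_n$, the vector $(Y_N(t+s_j/N))_j$ converges in law to $(Y^t(s_j))_j$, and likewise for $Z_N$. Let $\Upsilon:\R^n\to\R$ be bounded and Lipschitz, and let $J$ be a compact interval in the interior of $I$. Then
\[
\int_J\big|E\,\Upsilon\big((Y^t(s_j))_j\big)-E\,\Upsilon\big((Z^t(s_j))_j\big)\big|\,dt\le c\lim_N\norm{Y_N-Z_N}_I=0 .
\]
By continuity in $t$, the processes $Y^t$ and $Z^t$ have the same law for every $t\in I$.

The jumps of $Y^t$ are those of $L$ multiplied by $g(t,0)=B(t)'C(t)\ne0$. Let $\varphi(y)=\operatorname{sign}(y)$ for $|y|>\varepsilon$ and $\varphi(y)=0$ otherwise. An additional jump of $L$ of size $x$ at time $s$ increases $Y^t(s+v)$ by $g(t,v)x$. Since $Y^t$ is centred, the Mecke equation \cite[Theorem 4.1]{LP2017} gives, for $v\ge0$,
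\[
E\sum_{0<s\le1}\varphi\big(Y^t(s)-Y^t(s-)\big)\,Y^t(s+v)=g(t,v)\int_\R x\,\varphi\big(g(t,0)x\big)\,\nu(dx).
\]
The last integral is finite, and it is non-zero for small $\varepsilon$. The same computation for $Z^t$ shows that the left side is a multiple of $h(t,v)$. So $g(t,\cdot)$ is a multiple of $h(t,\cdot)$, and equality of the variances gives $h(t,\cdot)=\pm g(t,\cdot)$. The sign is constant on $I$ by continuity. After changing the signs of $Q$ and $\widetilde L$ if necessary, we have $h=g$ on $I$.

\medskip\noindent\emph{Step 2: covariances.}
By Proposition \ref{prop:expansion}, $N(g_N-\kappa_N)\to\Delta$ in $L^2(0,\infty)$, uniformly on $I$, where $\Delta$ is given by (\ref{eq:Delta}). For $s\in\R$ and $t$ in the interior of $I$, it follows that
\[
N\Big(E\big[Y_N(t+\tfrac sN)Y_N(t)\big]-E\big[Z_N(t+\tfrac sN)Z_N(t)\big]\Big)\longrightarrow\rho(t,s),
\]
where
\[
\rho(t,s)=\int_\R\big(\Delta(t,s+v)g(t,v)+g(t,s+v)\Delta(t,v)\big)dv .
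\]
Let $\sigma=\max_{t\in I}\norm{g(t,\cdot)}_{L^2}$ and $e_N(t)^2=E[(Y_N(t)-Z_N(t))^2]$. By the Cauchy--Schwarz inequality, the two covariances differ by at most $(\sigma+o(1))(e_N(t+s/N)+e_N(t))$. Fatou's lemma yields
\begin{equation}\label{eq:rho}
\norm{\rho(\cdot,s)}_{L^2(I)}\le2\sigma\alpha\qquad\text{for all }s\in\R .
\end{equation}

\medskip\noindent\emph{Step 3: recovering $\widehat\Delta$ from $\rho$.}
At infinity we have $\widehat\Delta=O(z^{-2})$ and $H\sim B'C/z$. As $H$ has no zero in $\re z\ge0$, the real rational function $F=\widehat\Delta/H$ belongs to $\HH$. Plancherel's theorem and Cauchy's formula give
\begin{align*}
\rho(t,s)&=\frac1\pi\int_\R e^{i\mu s}|H(t,i\mu)|^2\,\re F(t,i\mu)\,d\mu,\\
F(t,z)&=\frac1\pi\int_\R\frac z{z^2+\mu^2}\,\re F(t,i\mu)\,d\mu,\qquad z\in\C_+ .
\end{align*}
Let $S\subset\C_+$ be compact. For $(t,z)\in I\times S$ consider
\[
w_{t,z}(\mu)=\frac z{(z^2+\mu^2)\,H(t,i\mu)H(t,-i\mu)} .
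\]
This is a quotient of even polynomials in $\mu$ of degree $2p$, where $p$ is the dimension of $A$. Their coefficients are continuous in $(t,z)$. The denominator has no real zero, and its leading coefficient is $(B(t)'C(t))^2\ne0$. By compactness, $w_{t,z}$ is a uniformly bounded constant plus a function that is holomorphic and bounded by $c/(1+|\mu|^2)$ in a fixed strip $|\mathfrak{Im}\,\mu|\le a$. Shifting the contour, we see that $w_{t,z}(\mu)=\int e^{i\mu s}\xi_{t,z}(ds)$ for a complex measure $\xi_{t,z}$. This measure consists of an atom at zero of modulus at most $c$ and a density bounded by $ce^{-a|s|}$.

By Fubini's theorem, $F(t,z)=\int\rho(t,s)\,\xi_{t,z}(ds)$. Hence
\[
\sup_{z\in S}|\widehat\Delta(t,z)|\le c\Big(|\rho(t,0)|+\int_\R|\rho(t,s)|e^{-a|s|}ds\Big).
\]
Put $\delta_S(t)=\inf_{\phi\in\HH}\sup_{z\in S}|K(t,z)+\phi(z)H_z(t,z)|$. This function is upper semicontinuous, and by (\ref{eq:Delta}) it is at most $\sup_S|\widehat\Delta(t,\cdot)|$. From (\ref{eq:rho}) and Minkowski's inequality we obtain
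\begin{equation}\label{eq:alpha}
\norm{\delta_S}_{L^2(I)}\le c_S\,\alpha,
\end{equation}
where neither $\delta_S$ nor $c_S$ depends on $(Z_N)$ or $\widetilde L$.

Suppose that $\delta(t)>0$. Then $K(t,\cdot)/H_z(t,\cdot)$ has a pole $\zeta\in\C_+$, of order $j$, say. The integral of $(z-\zeta)^{j-1}(K+\phi H_z)/H_z$ over a small circle about $\zeta$ is non-zero and does not depend on $\phi$. So $\delta_S(t)>0$ as soon as $S$ contains this circle. Since $\DD>0$, the set $\{\delta>0\}$ has positive measure. Exhausting $\C_+$ by a sequence of compact sets, we find $S$ with $\norm{\delta_S}_{L^2(I)}>0$. Now (\ref{eq:alpha}) gives $\DD^*>0$.
\end{proof}

\begin{Corollary}
For the sequence of Proposition \ref{prop:example}, we have $\DD^*=0$ if and only if $L$ is a Brownian motion.
\end{Corollary}

\begin{proof}
Here $\DD>0$, $B'C=1$, and the only zero of $H(t,\cdot)$ is $-b(t)<0$. So both parts of Theorem \ref{thm:law} apply.
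\end{proof}

\end{document}
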